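\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemm}{Lemma}
\newtheorem{assump}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\IC}{\mathcal{I}}
\newcommand{\VC}{\mathcal{V}}
\newcommand{\YC}{\mathcal{Y}}
\newcommand{\wt}{\widetilde}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\mn}[1]{\|#1\|_{\mathrm{mix}}}
\DeclareMathOperator{\diag}{diag}

\title{A Sharp Limit on the Noise Robustness of Preconditioned Algorithms
for the Separable NMF Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The preconditioned successive projection algorithm (SPA) solves a separable
nonnegative matrix factorization (NMF) problem of rank $r$ by reducing the data
to $r$ dimensions, rescaling them with an ellipsoid, and selecting $r$ columns.
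Mizutani's guarantee for it allows noise of 2-norm $\sigma/(1225\sqrt r)$,
where $\sigma$ is the smallest singular value of the basis matrix.
This paper determines how far that range can be extended when the selection
stage may be any rotation-invariant procedure.
The answer is $(1+o(1))\sigma/r^{1/4}$, including the leading constant.
Below this level, an error of the same order as in Mizutani's bound is attainable.
At this level, every such procedure can lose a basis vector entirely,
even if the basis matrix is the identity.
At a higher level $\eta\sigma$, the best procedure loses $\Theta(\eta^4r)$
basis vectors in the worst case.
Before the rescaling, noise up to $\sigma/10$ can be tolerated,
so the loss is caused by preconditioning.
We also give a selection stage based on convex optimization that
reaches the threshold up to a constant factor.
\end{abstract}

\section{Introduction}

Consider a $d$-by-$m$ matrix of the form
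\begin{equation}\label{Eq: data}
 \wt A=FW+N \quad\text{for}\quad F\in\R^{d\times r}
 \ \text{and}\ W=(I,K)\Pi\in\R^{r\times m}_+,
\end{equation}
where $\Pi$ is a permutation matrix. Such a matrix is called
\emph{near-separable}, with \emph{basis matrix} $F$ and \emph{noise matrix} $N$.
We study the following problem.
\begin{quote}
 \textbf{(Separable NMF Problem with Noise)}\
 Given $\wt A$ and $r$, select $r$ columns of $\wt A$ that approximate the
 columns of $F$.
\end{quote}
Arora, Ge, Kannan and Moitra \cite{AGKM} showed that the problem is tractable
for small noise. Its applications include topic modeling and hyperspectral
unmixing.

A widely used method is the successive projection algorithm (SPA) \cite{Ara}.
Gillis and Vavasis proved its robustness in \cite{GV14}, and in \cite{GV15}
they introduced a preconditioner that removes the condition number of $F$ from
the allowed noise range. Mizutani \cite{Miz} treated the case $d>r$, in which
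a singular value decomposition (SVD) comes first. His range is
$\|N\|_2\le\smin(F)/(1225\sqrt r)$.

The dependence on $r$ could come from the analysis, from SPA, or from
preconditioning itself. The aim of this paper is to measure the last
contribution exactly. Up to a rotation, the preconditioned data retain only the
leading right singular subspace of $\wt A$. We construct two inputs with $F=I$
and $\|N\|_2=r^{-1/4}$ that share this subspace and have incompatible
solutions. We then prove that, for large $r$, no such pair exists when the
noise is smaller by any fixed factor.

Section \ref{Sec: results} reviews the preconditioned SPA, states our results
as Theorems \ref{Theo: lower}--\ref{Theo: efficient}, and compares them with
earlier work. Section \ref{Sec: analysis} contains the proofs.

\subsection{Notation and Terminology}
We write $e_j$ for a unit vector, $e$ for the all-ones vector and $1_H$ for the
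indicator vector of a set $H$. Columns of $\wt A,F,W,P,X$ are denoted by the
corresponding lower-case letters, and the $i$th column of $E$ by $E_i$.
For an ordered index set $J$, its $j$th element is $J(j)$, and $X(J)$ is the
submatrix of the columns indexed by $J$. Inequalities between vectors or
matrices are entrywise, and $t_+=\max(t,0)$.
A norm without a subscript is the 2-norm, and
$\kappa(F)=\sigma_{\max}(F)/\smin(F)$.
The letter $C$ denotes an absolute constant that may change from line to line.

The \emph{basis error} of a set $\IC$ of $r$ indices is
$\max_j\|\wt a_{\IC(j)}-f_j\|$, minimized over the orders of $\IC$.
We say that $\IC$ \emph{misses} $f_j$ if $W_{ji}\le1/2$ for all $i\in\IC$.
Throughout,
\[
 \epsilon=\|N\|_2 \qquad\text{and}\qquad \eta=\epsilon/\smin(F).
\]

\subsection{Tools from Linear Algebra}
We use four standard facts; see \cite{HJ}.
Adding $N$ to a matrix changes each singular value by at most $\|N\|$.
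If $0\le A\le B$, then $\|A\|\le\|B\|$.
The norm of a symmetric nonnegative matrix is at most its largest row sum.
Finally, $\operatorname{tr}(A^\top B)$ is at most $\|A\|$ times the sum of the
singular values of $B$.

Let $P\in\R^{r\times m}$ have rank $r$. The origin-centered minimum volume
enclosing ellipsoid (MVEE) of its columns is given by the unique $L^*\succ0$
that maximizes $\det L$ subject to $p_i^\top Lp_i\le1$ for all $i$.
John's optimality conditions \cite{John,Todd} provide weights $u_i\ge0$ with
\begin{equation}\label{Eq: John}
 (L^*)^{-1}=\sum_i u_ip_ip_i^\top,\qquad \sum_i u_i=r,\qquad
 p_i^\top L^*p_i=1\ \text{ if } u_i>0.
\end{equation}
These imply $u_i\le1$, because $u_ip_ip_i^\top\preceq(L^*)^{-1}$.

\section{Noise Robustness Attainable after Preconditioning}\label{Sec: results}

We first recall the algorithm and its guarantee. Next, we describe the class of
algorithms obtained by changing its last step. We then state our results for
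that class.

\subsection{Review of the Preconditioned SPA}
As in \cite{GV14,GV15,Miz}, we assume the following throughout.
\begin{assump}\label{Assump}
 In (\ref{Eq: data}), $F$ has rank $r$, and every column sum of $W$ is at most
 one.
\end{assump}
SPA takes a longest column, projects all columns onto its orthogonal
complement, and repeats until it has taken $r$ columns.
Algorithm \ref{Alg: PSPA} is the preconditioned version.

\begin{algorithm}[ht]
 \caption{Preconditioned SPA \cite{GV15,Miz}}\label{Alg: PSPA}
 \textbf{Input:} $\wt A$ and $r$. \quad \textbf{Output:} An index set $\IC$.
 \begin{enumerate}
  \item[\textbf{1:}] Compute the rank-$r$ truncated SVD $U\Sigma V^\top$ of
  $\wt A$, and set $P=\Sigma V^\top\in\R^{r\times m}$.
  \item[\textbf{2:}] Compute the MVEE matrix $L^*$ of $P$, and set
  $P^\circ=(L^*)^{1/2}P$.
  \item[\textbf{3:}] Return the indices that SPA selects from $P^\circ$.
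 \end{enumerate}
\end{algorithm}

\begin{theo}[Theorem 3 of \cite{Miz}]\label{Theo: Miz}
 If $r\ge2$ and $\eta\le1/(1225\sqrt r)$, the basis error of
 Algorithm \ref{Alg: PSPA} is at most $(432\kappa(F)+4)\epsilon$.
\end{theo}
We quote this theorem for comparison only; our proofs do not use it.

\subsection{Subspace Algorithms}
Let $\VC\subset\R^m$ be the row space of $P$, that is, the span of the top $r$
right singular vectors of $\wt A$. It is uniquely determined when $\eta<1/2$.
We call an algorithm a \emph{subspace algorithm} if its output depends on
$\wt A$ only through $\VC$. For a randomized algorithm, this refers to the
distribution of the output. There is no restriction on running time.

Replacing $P$ with $TP$ for a nonsingular $T$ replaces $L^*$ with
$T^{-\top}L^*T^{-1}$. Hence the Gram matrix
$(P^\circ)^\top P^\circ=P^\top L^*P$ is a function of $\VC$.
Conversely, $\VC$ is the range of that Gram matrix.
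Therefore, \emph{subspace algorithms are exactly those obtained from
Algorithm \ref{Alg: PSPA} by allowing, in step 3, any procedure that is
invariant under orthogonal transformations of $\R^r$.}
We call such procedures rotation-invariant.

The class contains Algorithm \ref{Alg: PSPA}, the prewhitened SPA of \cite{GM},
and the selection of a submatrix of $P$ of maximum volume.
It also contains the selection steps of \cite{PSU,KPST}, which apply SPA to
eigenvectors or singular vectors.

Algorithm \ref{Alg: fit} will turn out to have the best noise range in the
class. It is an exhaustive search, with one convex problem for each set of
$r$ indices.

\begin{algorithm}[ht]
 \caption{Best separable fit to the subspace}\label{Alg: fit}
 \textbf{Input:} $\wt A$ and $r$. \quad \textbf{Output:} An index set $J'$.
 \begin{enumerate}
  \item[\textbf{1:}] Compute $V$ as in Algorithm \ref{Alg: PSPA}.
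  \item[\textbf{2:}] Minimize $\|W'(I-VV^\top)\|$ over all $J'$ and all
  $W'\in\R^{r\times m}_+$ such that $W'(J')=I$ and every column sum of $W'$ is
  at most one. Return $J'$.
 \end{enumerate}
\end{algorithm}

\subsection{Our Results and Their Comparison with Theorem \ref{Theo: Miz} by
Mizutani}

Our first result is the lower bound.

\begin{theo}\label{Theo: lower}
 Let $d\ge r$ and $r^{-1/4}\le\eta\le1/3$. Consider the inputs
 (\ref{Eq: data}) in which $F$ consists of the first $r$ unit vectors,
 $m\le2r$, every column sum of $W$ equals one, and $\|N\|_2=\eta$.
 The following hold for every subspace algorithm.
 \begin{enumerate}
  \item[(a)] On some such input, the basis error is at least $1-\sqrt2\eta$
  with probability at least $1/2$.
  \item[(b)] On some such input, the expected number of missed basis vectors is
  at least $\eta^4r/8$.
 \end{enumerate}
\end{theo}

At $\eta=r^{-1/4}$, the bound in (a) tends to one as $r$ grows, although
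$\kappa(F)\epsilon$ tends to zero. The next theorem shows that this noise level
is asymptotically exact and that the order in (b) is correct.

\begin{theo}\label{Theo: upper}
 Algorithm \ref{Alg: fit} has the following properties.
 \begin{enumerate}
  \item[(a)] For every $\gamma<1$ there is $r_0$ such that, if $r\ge r_0$ and
  $\eta\le\gamma r^{-1/4}$, the basis error is at most $(9\kappa(F)+1)\epsilon$.
  \item[(b)] For every $r$ and every $\eta<1/2$, at most $C\eta^4r$ basis
  vectors are missed.
 \end{enumerate}
\end{theo}

The transition is thus abrupt. For $F=I$, the best worst-case error jumps from
$O(r^{-1/4})$ to at least $1-o(1)$ as $\eta r^{1/4}$ reaches one.
Up to a constant factor, the threshold can be attained without exhaustive
search.

\begin{theo}\label{Theo: efficient}
 There is an absolute constant $c_0>0$ such that, if $\eta\le c_0r^{-1/4}$,
 Algorithm \ref{Alg: new} in Section \ref{Sec: efficient} has basis error at
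 most $(6\kappa(F)+1)\epsilon$. It is a subspace algorithm and does not need to
 know $\epsilon$. After the SVD and the MVEE, it uses $O(m^2)$ second-order
 cone programs of polynomial size and polynomially many arithmetic operations.
\end{theo}

As in \cite{Miz}, we regard the SVD and the convex problems as solved exactly.
We have not optimized $c_0$, and we do not know whether the leading constant
one can be reached efficiently.

The obstruction persists if an algorithm may form linear combinations of
columns instead of selecting them.

\begin{prop}\label{Prop: combos}
 Let $0<\eta\le1/3$ and $r\ge9\eta^{-4}$. Suppose that $F$ is estimated by
 $\wt A\Theta$, where $\Theta\in\R^{m\times r}$ is the output of a subspace
 algorithm. On some input with $F=I$ and $\|N\|_2=\eta$, with probability at
 least $1/2$, the columns of $\wt A\Theta$ cannot be matched to those of $F$
 within distance $1/4$.
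\end{prop}

Let us compare these statements with earlier ones.
Theorem \ref{Theo: efficient} enlarges the range of Theorem \ref{Theo: Miz} by
a factor of order $r^{1/4}$ by changing only step 3, and
Theorem \ref{Theo: lower} excludes any further gain in the exponent.
The range in \cite{GV15} is of order $\smin(F)/r^{3/2}$, for $d=r$ and noise
measured column by column. Later work \cite{GM,MT} studied cheaper
preconditioners without enlarging these ranges.
Barbarino and Gillis \cite[Theorem 11]{BG} proved that the error of the
preconditioned SPA can be proportional to the conditioning of $F$ times the
noise. That result concerns the error of one algorithm, whereas ours concern
the noise range of a whole class. We know of no earlier lower bound for this
class.

The closest analogue is in spectral clustering. Sinop \cite{Sin} showed that a
partition can be approximately recovered from a subspace near the span of its
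indicator vectors, with no dependence on the number of parts.
Theorem \ref{Theo: lower} shows that a dependence on $r$ becomes unavoidable
when the partition is replaced with a separable matrix $W$.
Finally, Remark \ref{Rem: before} shows that the matrix $P$ of step 1
determines a good index set whenever $\eta<1/10$.
The factor $r^{1/4}$ is therefore lost in step 2.

\section{Analysis of Subspace Algorithms}\label{Sec: analysis}

\subsection{Preliminaries}
A \emph{model of $\VC$ at level $\mu<1$} is a triple $(W,E,J)$ in which
$W\in\R^{r\times m}_+$ has column sums at most one, $W(J)=I$, $\|E\|\le\mu$,
and the rows of $X=W+E$ lie in $\VC$.
These rows form a basis of $\VC$, since $X(J)=I+E(J)$ is nonsingular.

\begin{lemm}\label{Lemm: SVD}
 Let $\eta<1/3$. The matrix $W$ in (\ref{Eq: data}) belongs to a model of $\VC$
 at level $\mu=\eta/(1-2\eta)$. Moreover, $W_{ji}\ge1-t$ implies
 $\|\wt a_i-f_j\|\le\sqrt2\,t\,\sigma_{\max}(F)+\epsilon$.
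\end{lemm}
\begin{proof}
 We have $\|(I-UU^\top)\wt A\|\le\epsilon$, because $FW$ has rank $r$.
 Since $F$ is a submatrix of $\wt A-N$, it follows that
 $\|(I-UU^\top)F\|\le2\epsilon$. Hence $\smin(U^\top F)\ge\smin(F)-2\epsilon$.
 Then $P=U^\top\wt A=(U^\top F)(W+E)$ with $E=(U^\top F)^{-1}U^\top N$, and
 $\|E\|\le\mu$. The last statement follows from $\|w_i-e_j\|\le\sqrt2\,t$.
\end{proof}

\begin{remark}\label{Rem: before}
 The following standard argument uses $P$ itself. Choose $r$ indices $\IC$ to
 minimize the largest distance from a column of $P$ to the convex hull of $0$
 and the columns of $P(\IC)$. The set $J$ shows that the minimum is at most
 $2\epsilon$. The $j$th row of $(U^\top F)^{-1}$ has norm at most
 $1/(\smin(F)-2\epsilon)$. Applying it to $p_{J(j)}$ gives
 $1-\mu\le\max_{i\in\IC}W_{ji}+3\mu$. If $\eta<1/10$, then $4\mu<1/2$, so the
 maximizing indices are distinct. By Lemma \ref{Lemm: SVD}, the basis error is
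 at most $(8\kappa(F)+1)\epsilon$.
\end{remark}

\subsection{Proofs of Theorem \ref{Theo: lower} and
Proposition \ref{Prop: combos}}

We construct a set of columns with a linear symmetry that exchanges a noisy
basis vector and a column close to the origin.

Set $\theta=\sqrt2\eta<1/2$ and $n=\lceil\eta^{-4}\rceil-1$.
In $\R^{n+1}$, with unit vectors $e_0,\dots,e_n$, define
\[
 z=\frac1n\sum_{l=1}^ne_l,\qquad z'=(1-\theta)z+\theta e_0,\qquad
 v_l=\Bigl(1-\frac\theta2\Bigr)(e_l-z)\quad(1\le l\le n).
\]
The columns are as follows, for $1\le l\le n$. In each line, the bracket is the
column of $W$ and the remaining term is the noise.
\begin{equation}\label{Eq: example}
\begin{aligned}
 x_l&=z+v_l&&=[\,e_l\,]-\tfrac\theta2(e_l-z),\\
 x_l'&=z'+v_l&&=[\,(1-\theta)e_l+\theta e_0\,]+\tfrac\theta2(e_l-z),\\
 x_0&=z'/\theta&&=[\,e_0\,]+\tfrac{1-\theta}{\theta}z,\\
 x_0'&=z/\theta&&=[\,z\,]+\tfrac{1-\theta}{\theta}z.
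\end{aligned}
\end{equation}
Let $A_0=(x_0,\dots,x_n,x_0',\dots,x_n')$ and
$A_1=(x_0',\dots,x_n',x_0,\dots,x_n)$.

\begin{lemm}\label{Lemm: example}
 Both $A_0$ and $A_1$ are near-separable with $F=I$ and $\|N\|=\eta$, and they
 have the same row space.
\end{lemm}
\begin{proof}
 For both matrices,
 \[
  NN^\top=\eta^2\sum_{l=1}^n(e_l-z)(e_l-z)^\top
  +\frac{(1-\theta)^2}{\eta^2}zz^\top.
 \]
 The sum is an orthogonal projector that annihilates $z$. The last term has
 norm $(1-\theta)^2/(\eta^2n)$. This is at most $\eta^2$, because
 $\eta^4n\ge1-\eta^4\ge(1-\theta)^2$. Hence $\|N\|=\eta$.

 The space $\R^{n+1}$ is the direct sum of $\operatorname{span}(v_1,\dots,v_n)$,
 $\R z$ and $\R z'$. Let $R$ be the linear involution that fixes every $v_l$
 and exchanges $z$ with $z'$. Then $RA_0=A_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Theo: lower}]
 Let $1\le k\le r/(n+1)$. Form a block diagonal matrix from $k$ blocks, each
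 chosen independently and uniformly from $\{A_0,A_1\}$, and an identity block
 of order $r-k(n+1)$. Append $d-r$ zero rows. By Lemma \ref{Lemm: example},
 all these inputs satisfy the conditions of the theorem and have the same
 $\VC$. So the output $\IC$ is independent of the choice of blocks.

 Call the $2k$ positions occupied by copies of $x_0$ or $x_0'$ special.
 A copy of $e_0$ is missed unless the corresponding $x_0$ is selected.
 Each of the other $r-k$ basis vectors is missed unless a nonspecial column is
 selected for it, and no column serves two basis vectors.

 (a) Take $k=1$. A set that misses nothing on both inputs must contain both
 special positions and $r-1$ others, which is impossible. So on one of the
 inputs, some $f_j$ is missed with probability at least $1/2$.
 By (\ref{Eq: example}) and $1/(\theta n)\le\theta$, the $j$th coordinate of
 every selected column is then at most $\theta$. The basis error is thus at
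 least $1-\theta$.

 (b) Take $k=\lfloor r/(n+1)\rfloor\ge\eta^4r/4$. If $\IC$ contains $s$ special
 positions, the expected number of basis vectors that are not missed is at most
 $s/2+r-\max(k,s)\le r-k/2$. Hence, on some input, at least $k/2$ are missed in
 expectation.
\end{proof}

\begin{proof}[Proof of Proposition \ref{Prop: combos}]
 Now set $n=\lceil4\eta^{-4}\rceil$, so that $2n+3\le r$. After adding an
 identity block, we may assume $r=2n+3$. Split the unit vectors into
 $g_0,g_1,g_2$ and two groups of size $n$, with means $z_1$ and $z_2$.
 For $s=1,2$, build $z_s'$ and the vectors $v_l,x_l,x_l'$ $(l\ge1)$ of group $s$
 as above, with $(g_0+g_s)/2$ in place of $e_0$. In place of $x_0,x_0'$, use
 \[
  \tfrac2\theta z_s'-g_0=[\,g_s\,]+\tfrac{2(1-\theta)}\theta z_s
  \qquad\text{and}\qquad
  \tfrac2\theta z_s+g_0=[\,g_0\,]+\tfrac2\theta z_s .
 \]
 The eigenvalue of $NN^\top$ in direction $z_s$ is at most
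 $8/(\theta^2n)\le\eta^2$, so again $\|N\|=\eta$.

 Let $R$ fix all $v_l$, exchange $z_s$ with $z_s'$ for $s=1,2$, and send $g_0$
 to $-g_0$. It permutes the columns of the resulting matrix $\wt A$. Hence
 $R\wt A$ is another input with $F=I$, the same noise norm and the same $\VC$.
 The vector $\varphi=g_1+g_2-g_0$ is orthogonal to all $v_l,z_s,z_s'$, so
 $\varphi^\top R=-\varphi^\top$.

 If the columns of $\wt A\Theta$ match the unit vectors within $1/4$, then
 $\varphi^\top\wt A\Theta$ has exactly two entries above $1/2$ and exactly one
 below $-1/2$. This cannot also hold for its negative
 $\varphi^\top R\wt A\Theta$. So every $\Theta$ fails on one of the two inputs.
\end{proof}

\subsection{Proof of Theorem \ref{Theo: upper}}

We compare two models $(W,E,J)$ and $(W',E',J')$ of the same subspace at a level
$\mu\le1/25$. We first show that they nearly agree on most basis vectors.
We then show that they can differ substantially only if
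$\mu\ge(1-o(1))r^{-1/4}$.

\subsubsection{Comparison of Two Models}
There is a nonsingular $Q$ with $W+E=Q(W'+E')$. Define
\[
 G=W(J'),\qquad G'=W'(J),\qquad \Delta=E-QE'=QW'-W.
\]
The matrices $G,G'$ are nonnegative with column sums at most one, and
\begin{equation}\label{Eq: basic}
 Q=G+\Delta(J'),\qquad QG'=I+\Delta(J),\qquad
 \|\Delta^\top y\|\le\mu(\|y\|+\|Q^\top y\|)
\end{equation}
for every $y$. The first equation can be written as $Q(I+E'(J'))=G+E(J')$.
This gives
\begin{equation}\label{Eq: Q}
 1+\|Q\|\le\frac{1+\|G\|}{1-\mu},\qquad \|Q\|_F\le2\sqrt r.
\end{equation}
The first two equations of (\ref{Eq: basic}) also give
\begin{equation}\label{Eq: product}
 GG'=I+\Delta(J)-\Delta(J')G'.
\end{equation}
Let $\rho_j$ and $\rho_j'$ be the norms of the $j$th rows of $Q$ and $Q^{-1}$.
Row $j$ of $\Delta$ has norm at most $\mu(1+\rho_j)$, so
\begin{equation}\label{Eq: diagonal}
 \max_kG_{jk}\ \ge\ (GG')_{jj}\ \ge\ 1-2\mu(1+\rho_j).
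\end{equation}
Each of these relations has a mirror image, obtained by exchanging the two
models and replacing $Q$ with $Q^{-1}$.

In each row of $G$ whose maximum exceeds $1/2$, choose a maximal entry.
These entries lie in distinct columns. We reorder $J'$, together with the rows
of $W'$ and $E'$, so that they lie on the diagonal. Put
\[
 Z=G-I,\qquad Z'=G'-I,\qquad \delta_j=1-G_{jj},\qquad \delta_j'=1-G'_{jj}.
\]
The $j$th columns of $Z$ and $Z'$ have 1-norm at most $2\delta_j$ and
$2\delta_j'$. By (\ref{Eq: basic}),
\begin{equation}\label{Eq: ZZ}
 Q-I=Z+\Delta(J'),\qquad Z+QZ'=\Delta(J)-\Delta(J').
\end{equation}

\begin{lemm}\label{Lemm: most}
 \emph{(a)} At most $C\mu^4r$ rows of $G$ have maximum at most $1/2$.\\
 \emph{(b)} $\|(\delta+\delta'-2\sqrt2\mu e)_+\|\le C\mu^2\sqrt r$.
\end{lemm}
\begin{proof}
 By (\ref{Eq: diagonal}), $\delta_j\le4\mu(1+\rho_j)$. Indeed, either $G_{jj}$
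 is maximal in its row, or the right side is at least one.
 Next, $(G'G)_{jj}\le1-\delta_j'+\delta_j$, so the mirror image of
 (\ref{Eq: diagonal}) gives $\delta_j'\le\delta_j+2\mu(1+\rho_j')$. Thus
 \begin{equation}\label{Eq: crude}
  \delta_j+\delta_j'\le C\mu(1+\rho_j+\rho_j'),
 \end{equation}
 and (\ref{Eq: Q}) yields $\|\delta+\delta'\|\le C\mu\sqrt r$.
 Let $t_j,t_j'$ be the norms of the $j$th rows of $Q-I$ and $Q^{-1}-I$.
 Since $\|\Delta\|_F\le3\mu\sqrt r$, the first equation of (\ref{Eq: ZZ}) and
 its mirror image give
 \begin{equation}\label{Eq: t}
  \|t\|+\|t'\|\le C\mu\sqrt r.
 \end{equation}

 (a) For such a row, (\ref{Eq: diagonal}) gives $2\mu(2+t_j)\ge1/2$, and so
 $8\mu t_j\ge1$. The number of these rows is at most
 $64\mu^2\|t\|^2\le C\mu^4r$.

 (b) Two entries of a vector differ by at most $\sqrt2$ times its norm.
 The $j$th diagonal entry of the second equation of (\ref{Eq: ZZ}) therefore
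 gives
 \[
  \delta_j+\delta_j'\le\sqrt2\mu(2+t_j)+2t_j\delta_j'.
 \]
 If $t_j\le1/4$, this implies $\delta_j'\le7\mu$, and then
 $\delta_j+\delta_j'\le2\sqrt2\mu+16\mu t_j$.
 If $t_j>1/4$, then (\ref{Eq: crude}) gives
 $\delta_j+\delta_j'\le C\mu(t_j+t_j')$. Now apply (\ref{Eq: t}).
\end{proof}

The next lemma explains why the transition is abrupt.

\begin{lemm}\label{Lemm: gap}
 Either $\|G\|\le2$, or both $1+\|G\|$ and $1+\|G'\|$ exceed $(1-\mu)/(8\mu)$.
\end{lemm}
\begin{proof}
 Suppose that $\mu(1+\|G'\|)\le(1-\mu)/8$. By the mirror images of
 (\ref{Eq: Q}) and (\ref{Eq: diagonal}), each row of $G'$ has an entry of at
 least $3/4$. These entries lie in distinct columns, so $G'$ dominates $3/4$
 times a permutation matrix. With (\ref{Eq: Q}) and (\ref{Eq: product}), we get
 \[
  \tfrac34\|G\|\le\|GG'\|\le1+\mu(1+\|Q\|)(1+\|G'\|)\le1+\tfrac18(1+\|G\|).
 \]
 Hence $\|G\|\le2$. If instead $\mu(1+\|G\|)\le(1-\mu)/8$, the mirror argument
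 gives $\|G'\|\le2$. Since $\mu\le1/25$, the first case then applies.
\end{proof}

\subsubsection{Determination of the Leading Constant}

\begin{prop}\label{Prop: constant}
 For every $0<\gamma<1$ and all sufficiently large $r$, any two models of the
 same subspace at level $\mu=\gamma r^{-1/4}$ satisfy $\|G\|\le2$.
\end{prop}
\begin{proof}
 Suppose that there are counterexamples with $r\to\infty$, so that $\mu\to0$ and
 $\mu^2\sqrt r=\gamma^2$. In this proof, $O(\cdot)$ and $o(\cdot)$ applied to a
 vector refer to its 2-norm. We show that the models must resemble
 (\ref{Eq: example}), and then bound the noise that this requires.

 \medskip\noindent\emph{Step 1: Truncation.}
 Let $\chi_j=\min(1,2\sqrt2\mu/(\delta_j+\delta_j'))$, with $\chi_j=1$ if the
 denominator is zero. Let $S$ and $S'$ be the off-diagonal parts of
 $Z\diag(\chi)$ and $Z'\diag(\chi)$. They are nonnegative, and
 \begin{equation}\label{Eq: budget}
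  S^\top e+S'^\top e\le2\sqrt2\mu e.
 \end{equation}
 In particular, $\|S\|_F\le\|S^\top e\|\le3/\mu$ and
 $\|S^\top y\|\le3\|y\|_\infty/\mu$.
 The diagonal entries of $Z\diag(\chi)$ have size at most $2\sqrt2\mu$.
 The $j$th column of $Z-Z\diag(\chi)$ has 1-norm at most
 $2(\delta_j+\delta_j'-2\sqrt2\mu)_+$. Lemma \ref{Lemm: most}(b) thus gives
 \begin{equation}\label{Eq: trunc}
  \|(Z-S)^\top y\|\le C(\mu\|y\|+\|y\|_\infty).
 \end{equation}
 The same bounds hold for $S'$ and $Z'$. By (\ref{Eq: trunc}) and
 Lemma \ref{Lemm: gap}, both $\|S\|$ and $\|S'\|$ are at least $1/(9\mu)$ for
 large $r$.

 Suppose that $\|y\|_\infty=O(1)$ and $\|y\|=O(1/\mu)$, and put $y'=Q^\top y$.
 Then $Z^\top y=O(1/\mu)$. From (\ref{Eq: basic}), we obtain in turn
 $y'=O(1/\mu)$, $\Delta^\top y=O(1)$ and $\|y'\|_\infty=O(1)$.
 So (\ref{Eq: basic}), (\ref{Eq: ZZ}) and (\ref{Eq: trunc}) give
 \begin{align}
  y'&=y+S^\top y+O(1),\label{Eq: A}\\
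  y'&=G^\top y+E(J')^\top y-E'(J')^\top y',\label{Eq: B}\\
  S^\top y+S'^\top y'&=O(1).\label{Eq: C}
 \end{align}

 \noindent\emph{Step 2: Large rows.}
 Let $H$ be the set of rows of $S$ of norm at least $\mu^{-1/2}$. Then
 $|H|\le9/\mu$. Let $S_0$ be $S$ with these rows replaced by zero.
 Each row sum of $S_0S_0^\top$ is at most $\mu^{-1/2}\|S^\top e\|$.
 Hence $\|S_0\|=O(\mu^{-3/4})=o(1/\mu)$.
 Put $\zeta=S^\top1_H\ge0$. By nonnegativity,
 \[
  3/\mu\ \ge\ \|\zeta\|\ \ge\ \|S-S_0\|_F\ \ge\ \|S\|-\|S_0\|\ \ge\ 1/(10\mu)
 \]
 for large $r$. Define $H'$, $S_0'$ and $\zeta'$ from $S'$ in the same way.

 \medskip\noindent\emph{Step 3: Two test vectors.}
 Take $y=1_H$, whose norm is $O(\mu^{-1/2})$. By (\ref{Eq: A}),
 $y'=\zeta+O(\mu^{-1/2})$. By (\ref{Eq: B}),
 $y'=G^\top1_H-E'(J')^\top\zeta+O(\mu^{1/2})$.
 Substituting this into (\ref{Eq: C}), and then taking the mirror image, we get
 \begin{align}
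  \zeta&=S'^\top\bigl(E'(J')^\top\zeta-G^\top1_H\bigr)+o(1/\mu),\label{Eq: z1}\\
  \zeta'&=S^\top\bigl(E(J)^\top\zeta'-G'^\top1_{H'}\bigr)+o(1/\mu).\label{Eq: z2}
 \end{align}
 Next take $y=\zeta$. The entries of $\zeta$ and $G^\top\zeta$ lie in
 $[0,3\mu]$, so $S^\top\zeta$ and $S'^\top G^\top\zeta$ are $O(1)$.
 By (\ref{Eq: A}), $y'=\zeta+O(1)$. By (\ref{Eq: B}),
 $y'=G^\top\zeta+(E(J')-E'(J'))^\top\zeta+O(\mu)$. Now (\ref{Eq: C}) gives
 \[
  S'^\top(E(J')-E'(J'))^\top\zeta=O(1).
 \]
 We may therefore replace $E'$ with $E$ in (\ref{Eq: z1}). Define the bounded
 numbers
 \[
  \alpha=\max_{k\in H'}\bigl(\zeta^\top E_{J'(k)}-1_H^\top w_{J'(k)}\bigr),
  \qquad
  \alpha'=\max_{j\in H}\bigl(\zeta'^\top E_{J(j)}-1_{H'}^\top w'_{J(j)}\bigr).
 \]
 In (\ref{Eq: z1}), the rows of $S'$ outside $H'$ contribute a nonpositive
 vector and the vector $S_0'^\top E(J')^\top\zeta=o(1/\mu)$. The rows in $H'$
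 contribute at most $\alpha\zeta'$. The same reasoning applies to
 (\ref{Eq: z2}). With $\xi=\mu\zeta$ and $\xi'=\mu\zeta'$, we obtain
 \begin{equation}\label{Eq: final}
  \xi\le\alpha\xi'+o(1),\qquad \xi'\le\alpha'\xi+o(1),\qquad
  \|\xi+\xi'\|\le2\sqrt2\gamma^2,
 \end{equation}
 where the last inequality comes from (\ref{Eq: budget}).

 \medskip\noindent\emph{Step 4: The limit.}
 Pass to a subsequence along which $\|\xi\|\to p>0$, $\|\xi'\|\to p'>0$, the
 angle between $\xi$ and $\xi'$ tends to $\phi\in[0,\pi/2]$, and
 $\alpha,\alpha'$ converge. We keep the names $\alpha,\alpha'$ for the limits
 and put $q=\alpha\alpha'$. Taking inner products of the first two inequalities
 in (\ref{Eq: final}) with $\xi$ and $\xi'$, respectively, gives
 $p\le\alpha p'\cos\phi$ and $p'\le\alpha'p\cos\phi$.
 Hence $\alpha,\alpha'>0$ and $q\ge1$.

 The vectors $\alpha\xi'-\xi$ and $\alpha'\xi-\xi'$ are bounded, and they are
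 nonnegative up to $o(1)$. As in the usual proof of the reverse Cauchy--Schwarz
 inequality \cite{DM}, we take their inner product and obtain
 \[
  (1+q)pp'\cos\phi\ \ge\ \alpha p'^2+\alpha'p^2\ \ge\ 2\sqrt q\,pp'.
 \]
 Thus $\cos\phi\ge2\sqrt q/(q+1)$ and $\sin\phi\le(q-1)/(q+1)$, whence
 \begin{equation}\label{Eq: angle}
  1+\sin\phi\le\sqrt q\cos\phi.
 \end{equation}

 Let $i=J'(k)$ and $i'=J(j)$ be the columns that attain the two maxima.
 We may assume that they always coincide or always differ.
 If $i=i'$, then $w_i=e_j$ with $j\in H$ and $w_i'=e_k$ with $k\in H'$. Therefore
 \[
  4\le\alpha+\alpha'+2=\lim\,(\xi+\xi')^\top E_i/\mu\le2\sqrt2\gamma^2,
 \]
 which is false.

 If $i\ne i'$, the matrix $(E_i,E_{i'})$ has norm at most $\mu$.
 The singular values of $(\xi/\|\xi\|,\xi'/\|\xi'\|)$ tend to
 $\sqrt{1\pm\cos\phi}$, whose sum is $\sqrt{2+2\sin\phi}$.
 The trace inequality gives $\alpha/p+\alpha'/p'\le\sqrt{2+2\sin\phi}$.
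 By the arithmetic-geometric mean inequality and (\ref{Eq: angle}), it follows
 that $4q/(pp')\le2\sqrt q\cos\phi$. Consequently,
 \[
  2\le2\sqrt q\le pp'\cos\phi=\lim\xi^\top\xi'
  \le\tfrac14\lim\|\xi+\xi'\|^2\le2\gamma^4 .
 \]
 This contradicts $\gamma<1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Theo: upper}]
 We may assume $\eta\le1/60$, by increasing $r_0$ in (a) and $C$ in (b).
 Let $(W,E,J)$ be the model of Lemma \ref{Lemm: SVD}, with
 $\mu=\eta/(1-2\eta)$. Since $W(I-VV^\top)=-E(I-VV^\top)$, the optimal value in
 Algorithm \ref{Alg: fit} is at most $\mu$. Its solution, with
 $E'=-W'(I-VV^\top)$, is thus a second model at level $\mu$.
 Statement (b) is now Lemma \ref{Lemm: most}(a).

 For (a), both triples are also models at level $\frac{1+\gamma}2r^{-1/4}$ when
 $r$ is large. Proposition \ref{Prop: constant} gives $\|G\|\le2$.
 By (\ref{Eq: Q}) and (\ref{Eq: diagonal}) at the original level $\mu$, each
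 row of $W(J')$ has an entry of at least
 $1-6\mu/(1-\mu)=1-6\eta/(1-3\eta)$. These entries lie in distinct columns.
 Since $6\sqrt2/(1-3\eta)\le9$, Lemma \ref{Lemm: SVD} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{Theo: efficient}}\label{Sec: efficient}

Algorithm \ref{Alg: new} uses the MVEE to build a norm in which the noise is
small. In that norm, it locates the basis vectors roughly by the robust loner
test of \cite{AGKM}. It then refines one linear function for each basis vector
until maximizing that function gives an accurate column.

\begin{algorithm}[ht]
 \caption{Selection by refined linear functions}\label{Alg: new}
 \textbf{Input:} $\wt A$ and $r$. \quad \textbf{Output:} An index set $\IC$.
 \begin{enumerate}
  \item[\textbf{1:}] Compute $P$, $L^*$ and the weights $u_i$ of
  (\ref{Eq: John}). Set $\lambda=r^{-1/4}$, $\tau=1/100$,
  $h(y)=\max_iy^\top p_i$, and $\nu(v)=\max_{y\in\YC}y^\top v$, where
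  \[
   \YC=\{y:\ \|P^\top y\|_\infty\le2,\ \ y^\top(L^*)^{-1}y\le4/\lambda^2\}.
  \]
  \item[\textbf{2:}] Call $i$ a loner if the $\nu$-distance from $p_i$ to the
  convex hull of $\{0\}\cup\{p_l:\nu(p_l-p_i)>\tau\}$ exceeds $\tau/10$.
  Put loners $i,l$ in the same class if $\nu(p_i-p_l)<1/2$.
  \item[\textbf{3:}] Let $b_j$ be the $u$-weighted mean of the columns in class
  $j$, or any of them if their total weight is zero.
  Set $B=(b_1,\dots,b_r)$ and $g_j=B^{-\top}e_j$.
  \item[\textbf{4:}] For each $j$, start with $y=g_j$ and $\beta=1$.
  While $\beta>\lambda$, set
  \[
   D_j=0,\qquad D_l=\beta h(g_l)-h(\beta g_l-y)\quad(l\ne j),
  \]
  and update $y\leftarrow y-B^{-\top}D$ and $\beta\leftarrow\beta/2$.
  Then let $\IC(j)$ be an index $i$ maximizing $y^\top p_i$.
 \end{enumerate}
\end{algorithm}

The $\nu$-distance from a point $p$ to the convex hull of a finite set is the
largest $t$ for which some $y\in\YC$ satisfies $y^\top(p-x)\ge t$ for all $x$ in
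that set. This is a second-order cone program, so the cost is as stated.
If step 2 does not produce $r$ classes, or if $B$ is singular, the algorithm
returns $\{1,\dots,r\}$. We will see that this does not occur under our
hypothesis.

Replacing $P$ with $TP$ multiplies $b_j$ by $T$, multiplies $\YC$, $g_j$ and $y$
by $T^{-\top}$, and changes no decision. Hence this is a subspace algorithm, and
we may assume that $P=X=W+E$ for the model of Lemma \ref{Lemm: SVD}.
Below, $\mu\le c\lambda$ for a sufficiently small absolute constant $c$, and the
constants $C$ do not depend on $c$. We take $c_0=c/2$.

\subsubsection{Properties of the Norm}
Let $j(i)$ be the position of a largest entry of $w_i$. Define
\[
 \omega_i=1-W_{j(i),i},\qquad \pi_j=\sum_{i:\,j(i)=j}u_i,\qquad M=(L^*)^{-1}.
\]
The analyses in \cite{GV15,Miz} bound a trace and a determinant to first order
in the noise. We need bounds of second order, which we get by rescaling the
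rows.

\begin{lemm}\label{Lemm: MVEE}
 We have $\sum_iu_i\omega_i^2\le C\mu^2r$ and $\sum_j(1-\pi_j)_+\le C\mu^2r$.
 Moreover, $M_{jj}\le(1+\mu)^2(1+C\mu^2r)$ for all $j$.
\end{lemm}
\begin{proof}
 Divide row $j$ of $X$ by $\max_i|X_{ji}|\in[1-\mu,1+\mu]$, and call the result
 $\hat X$. Since $X_{ji}^2\le M_{jj}\,x_i^\top L^*x_i\le M_{jj}$, we have
 \[
  \hat M_j:=\sum_iu_i\hat X_{ji}^2=M_{jj}/\max_iX_{ji}^2\ge1.
 \]
 Also, $|\hat X_{ji}|\le1$ and
 $\sum_{j\ne j(i)}\hat X_{ji}^2\le C(\omega_i^2+\mu^2)$.
 If $\omega_i\le8\mu$, this gives $\|\hat x_i\|^2\le1+C\mu^2$.
 Otherwise, $\|w_i\|^2\le1-\omega_i$ gives
 \[
  \|\hat x_i\|^2\le\frac{1-\omega_i+2\mu+\mu^2}{(1-\mu)^2}\le1-\frac{\omega_i}2.
 \]
 In both cases, $\|\hat x_i\|^2\le1+C\mu^2-\omega_i^2/2$.
 Summing with the weights $u_i$ yields
 \[
  \sum_j(\hat M_j-1)+\frac12\sum_iu_i\omega_i^2\le C\mu^2r.
 \]
 All terms are nonnegative, so the first and third bounds follow.
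 For the second, use
 $1\le\hat M_j\le\pi_j+\sum_{i:\,j(i)\ne j}u_i\hat X_{ji}^2$ to get
 $\sum_j(1-\pi_j)_+\le C\sum_iu_i(\omega_i^2+\mu^2)$.
\end{proof}

\begin{lemm}\label{Lemm: norm}
 We have $\|v\|_\infty\le\nu(v)\le3\|v\|_1$ for all $v$, and $\nu(E_i)\le3c$ for
 all $i$.
\end{lemm}
\begin{proof}
 Note that $\mu\sqrt r\le c/\lambda$. Lemma \ref{Lemm: MVEE} gives
 $\pm e_j\in\YC$, which proves the lower bound. Let $y\in\YC$.
 The columns in $J$ show that $\|y\|_\infty\le2+\mu\|y\|$. Moreover,
 \[
  \|y\|^2\le\sum_iu_iy_{j(i)}^2+\|y\|_\infty^2\sum_j(1-\pi_j)_+,\qquad
  |y_{j(i)}|\le|y^\top x_i|+2\omega_i\|y\|_\infty+|y^\top E_i|.
 \]
 By the triangle inequality, Lemma \ref{Lemm: MVEE} and $u_i\le1$,
 \[
  \|y\|\le(y^\top My)^{1/2}+C\mu\sqrt r\,\|y\|_\infty+\mu\|y\|
  \le\frac{2+Cc}\lambda+Cc\|y\|.
 \]
 For small $c$, we conclude that $\|y\|\le3/\lambda$ and $\|y\|_\infty\le3$.
 The two upper bounds follow.
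\end{proof}

\subsubsection{The Rough Basis and Its Refinement}
Define the norm $\mn v=\max(\|v\|_\infty,\lambda\|v\|)$.
It satisfies $\lambda\|v\|\le\mn v\le\|v\|$.

\begin{lemm}\label{Lemm: rough}
 Step 2 produces $r$ classes. After they are suitably numbered, $B$ is
 nonsingular and $\mn{B^{-\top}v-v}\le6\tau\mn v$ for all $v$.
 The vector $\Gamma=(\|g_1\|,\dots,\|g_r\|)$ satisfies $\mn\Gamma\le2/\lambda$.
\end{lemm}
\begin{proof}
 We use Lemma \ref{Lemm: norm} repeatedly. If $\omega_i>2\tau$, then
 $\nu(x_{J(j)}-x_i)\ge\omega_i-2c>\tau$ for every $j$, while
 $\nu(x_i-X(J)w_i)\le6c$. So $i$ is not a loner.

 Suppose that $\omega_i\le\tau/100$, and let $j=j(i)$. We have
 $\nu(x_l-x_i)\le6(1-W_{jl})+6\omega_i+6c$ for every $l$.
 Hence $\nu(x_l-x_i)>\tau$ implies
 $X_{ji}-X_{jl}\ge\tau/6-2\omega_i-3c>\tau/10$.
 Also, $X_{ji}>\tau/10$. The $j$th coordinate thus shows that $i$ is a loner.

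 Two loners with the same value of $j(i)$ are at $\nu$-distance at most
 $24\tau+6c<1/2$. Two with different values are at distance at least
 $1-4\tau-2c>1/2$. So there are $r$ classes, and class $j$ consists of the
 loners with $j(i)=j$.

 We have $B=X\Theta$, where the columns of $\Theta$ are probability vectors with
 disjoint supports. Write $B=\bar W+\bar E$ with $\bar W=W\Theta$ and
 $\|\bar E\|\le\mu$. Put $\bar\omega_j=1-\bar W_{jj}\le2\tau$, and let
 $\bar\pi_j$ be the total weight of class $j$. Then
 $\bar\omega_j^2\le\bar\pi_j\bar\omega_j^2+(1-\bar\pi_j)_+$.
 By Jensen's inequality and Lemma \ref{Lemm: MVEE},
 \[
  \|\bar\omega\|^2\le\sum_iu_i\omega_i^2+\sum_j(1-\pi_j)_+
  +\sum_{i:\,\omega_i>\tau/100}u_i\le C\mu^2r\le Cc^2/\lambda^2.
 \]
 The $j$th entry of $(\bar W-I)^\top v$ has size at most
 $2\bar\omega_j\|v\|_\infty$. Therefore
 \[
  \mn{B^\top v-v}\le\bigl(\max(4\tau,Cc)+c\bigr)\mn v\le5\tau\mn v.
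 \]
 The Neumann series gives the stated bound for $B^{-\top}$, and hence
 $\|B^{-1}\|\le2/\lambda$. In the same way, the columns of $\bar W^{-1}$ have
 1-norm at most $1/(1-4\tau)$. From $B^{-1}=(I-B^{-1}\bar E)\bar W^{-1}$, we get
 $\|B^{-1}\|_F\le2\sqrt r=2/\lambda^2$. These two bounds on $B^{-1}$ give
 $\mn\Gamma\le2/\lambda$.
\end{proof}

\begin{lemm}\label{Lemm: support}
 Let $z\in\R^r$ satisfy $z_l\ge a+\max(0,\max_{k\ne l}z_k)$ with $a>0$, and let
 $i$ maximize $z^\top x_i$. Then
 \[
  z^\top E_{J(l)}\le h(z)-z_l\le z^\top E_i
  \qquad\text{and}\qquad 1-W_{li}\le2\mu\|z\|/a.
 \]
\end{lemm}
\begin{proof}
 Both statements follow from
 $z_l+z^\top E_{J(l)}\le h(z)\le z_l-a(1-W_{li})+z^\top E_i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Theo: efficient}]
 Fix $j$ in step 4 and write $y=se_j+v$ with $v_j=0$. We claim that
 \begin{equation}\label{Eq: invariant}
  \mn v\le\beta/10\qquad\text{and}\qquad|s-1|\le1/5-\beta/10
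 \end{equation}
 throughout the loop. This holds at the start, because
 $\mn{g_j-e_j}\le6\tau$.

 Suppose that (\ref{Eq: invariant}) holds and $\beta>\lambda$. Then
 $\mu\|y\|\le c\lambda(6/5+\beta/(10\lambda))\le3c\beta$.
 For $l\ne j$, the vector $z=\beta g_l-y$ satisfies the hypothesis of
 Lemma \ref{Lemm: support} with $a=\beta/2$, and $\mu\|z\|\le5c\beta$.
 Its maximizer $i_l$ therefore has $W_{l,i_l}\ge1-20c>1/2$.
 In particular, the indices $i_l$ are distinct.
 Applying the same lemma to both $g_l$ and $z$ gives
 \[
  |D_l-v_l|\le2\beta\mu\|g_l\|+|y^\top E_{J(l)}|+|y^\top E_{i_l}|.
 \]
 As $l$ varies, each of the last two terms runs over distinct columns of $E$.
 Hence
 \[
  \mn{D-v}\le2\beta\mu\mn\Gamma+2\mu\|y\|\le10c\beta.
 \]
 The updated vector is $y^+=se_j+(v-D)-(B^{-\top}D-D)$.
 By Lemma \ref{Lemm: rough},
 \[
  \mn{y^+-se_j}\le10c\beta+6\tau(\beta/10+10c\beta)\le\beta/20.
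 \]
 This proves (\ref{Eq: invariant}) for $y^+$ and $\beta/2$.

 When the loop ends, $\beta\le\lambda$, so $\|v\|\le1/10$ and $|s-1|\le1/5$.
 Lemma \ref{Lemm: support}, with $a=0.7$ and $\|y\|\le1.3$, gives
 $W_{j,\IC(j)}\ge1-4\mu$. The indices $\IC(j)$ are thus distinct.
 Since $4\sqrt2\mu\le6\eta$ for small $c$, Lemma \ref{Lemm: SVD} bounds the
 basis error by $(6\kappa(F)+1)\epsilon$.
\end{proof}

\end{document}
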